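# Adaptive Isolation Kernel Density Estimation Measures Curvature and Can Reverse the Density Ranking

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines what the adaptive Isolation Kernel Density Estimator (IKDE) estimates. As the subsample size $\psi$ grows, its rescaled score tends to a constant. We show that the ranking of points is decided by a curvature term of order $\psi^{-2/d}$, and we find the signs of its coefficients in every dimension $d$ for both standard implementations. With Voronoi diagrams, a standard Gaussian is ranked exactly backwards when $d\le2$, and backwards within distance $\sqrt2$ of its mode in every dimension. With hyperspheres, it is ranked correctly if and only if $d\ge2$. The Voronoi version ranks some smooth positive density vanishing at infinity correctly if and only if $d\ge3$. We also show that $\psi^{4/d}$ partitionings is the threshold between these rankings and random guessing.**

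***Index Terms*—Isolation Kernel, Kernel Density Estimation, Anomaly Detection, Voronoi Diagram**

## I. Introduction

Ting, Washio, Wells and Zhang [1] obtain a fast adaptive estimator by averaging Isolation Kernel [2] over a dataset. They report the points with the lowest scores as anomalies. The estimator has two adaptive versions: $\mathtt{IKDE}_V$ uses Voronoi diagrams [3], and $\mathtt{IKDE}_S$ uses hyperspheres. The latter is also the Isolation Distributional Kernel anomaly detector [4].

The consistency analysis in [1] concerns a third, non-adaptive version, whose partitions are built from uniform points. It cannot carry over to the adaptive versions. Their partitions shrink where the density is high, and to first order this cancels the density from the score. Yet the adaptive versions do better in the experiments of [1], with $\mathtt{IKDE}_S$ the best.

This raises two questions. *Once the density has cancelled, what does the score rank points by? Do the two implementations agree?*

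We make four contributions:

1) Identifying the quantity that adaptive IKDE estimates (Theorem 1).
2) Determining the signs of its coefficients in every dimension. For $d\ge2$, one coefficient has opposite signs in the two implementations (Theorems 2 and 3).
3) Deriving the rankings in Table I, and showing that the failure of $\mathtt{IKDE}_V$ for $d\le2$ extends to every smooth positive density vanishing at infinity (Theorems 4 and 5).
4) Finding the ensemble size at which these rankings emerge from a finite dataset (Theorem 6).

TABLE I: Ranking of the standard Gaussian as $\psi\to\infty$.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $\mathtt{IKDE}_V$ | reversed everywhere | reversed everywhere | reversed inside a ball, correct outside it |
| $\mathtt{IKDE}_S$ | reversed near the mode | correct everywhere | correct everywhere |

Section II reviews earlier work and Section III defines the estimator. Sections IV–VI give the results, and Sections VII and VIII discuss them. The longer proofs are in the Appendix.

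## II. Existing Analyses

### A. The mass of a Voronoi cell

Gilbert [5] expressed the mean volume of a Poisson–Voronoi cell containing a given point through an empty union of two balls. We start from the same representation.

For an arbitrary density, Devroye, Györfi, Lugosi and Walk [6] proved that the rescaled mass of the cell with a given nucleus has a limit law that does not depend on the density. Gibbs and Chen [7] proved the same for the cell containing a given point, with convergence of all moments. Theirs is the closest result to ours: the constant term of Theorem 1 for $\mathtt{IKDE}_V$ is due to them. Ting et al. [8] use [6] to argue that Isolation Kernel treats dense and sparse clusters alike.

### B. Second-order expansions and isolation scores

Corrections of order $\psi^{-2/d}$ are classical for nearest neighbour density estimates [9]. Calka, Chapron and Enriquez [10] expand mean characteristics of a Poisson–Voronoi cell on a Riemannian manifold. Our Taylor expansion is of this familiar kind.

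For Isolation Forest, Pelletier [11] finds that the score asymptotically detects the support, and Zheng et al. [12] find a dependence on centrality. Both concern tree depth rather than a kernel mean.

### Section Summary

The known limit for the Voronoi score is the same at all points of positive density, so it cannot order any two of them. We know of no earlier determination of this order for either implementation. The main difficulty lies in the signs of the second-order coefficients, which are integrals of competing terms over unions of two or three balls.

## III. Adaptive Isolation Kernel Density Estimator

Let $\mathcal P$ be a distribution on $\mathbb R^d$ with density $\rho$. Write $B(x,r)$ for an open ball and $\omega_d$ for the volume of the unit ball.

A set $\mathcal D$ of $\psi\ge2$ nuclei defines a partition $\theta[z]$ for each $z\in\mathcal D$:

- For $\mathtt{IKDE}_V$, $\theta[z]$ is the Voronoi cell of $z$.
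- For $\mathtt{IKDE}_S$, it is that cell intersected with $B(z,\tau_z)$, where $\tau_z$ is the distance from $z$ to the nearest other nucleus [4].

Let $\theta_x$ be the partition containing $x$, or the empty set if there is none.

**Definition 1.** *Let $D$ consist of $n$ independent points from $\mathcal P$. Build $t$ partitionings from independent, uniformly chosen $\psi$-subsets of $D$. The IKDE score and its population version are*
$$\hat f_\psi(x)=\frac1t\sum_{i=1}^t\frac{|D\cap\theta^i_x|}{n},\qquad f_\psi(x)=\mathbb E\,\mathcal P(\theta_x),$$
*where the expectation is over $\psi$ independent nuclei from $\mathcal P$.*

The first expression is Eq. (4) of [1] with $Y=D$.

For $u,v\in\mathbb R^d$, define
$$W=\begin{cases}B(u,|u|)\cup B(v,|v|)&\text{for }\mathtt{IKDE}_V,\\ B(u,|u|)\cup B(v,|v|)\cup B(0,\max(|u|,|v|))&\text{for }\mathtt{IKDE}_S.\end{cases}$$

**Lemma 1.** *For both implementations,*
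$$f_\psi(x)=\psi\iint\rho(x-u)\,\rho(x-u+v)\,[1-\mathcal P(x-u+W)]^{\psi-1}\,du\,dv.$$

*Proof.* Put $x=z+u$ and $y=z+v$. Apart from ties, $x,y\in\theta[z]$ exactly when no other nucleus lies in $z+W$. Integrate over $y$ and $z$, and sum over the $\psi$ choices of nucleus. □

## IV. IKDE Estimates a Curvature

### A. The expansion

Write
$$V=\int_Wdw,\qquad M=\int_Ww\,dw,\qquad \langle h\rangle=\iint h(u,v)\,e^{-V}du\,dv.$$
The following constants depend only on $d$ and the implementation:
$$\begin{aligned}
\alpha&=\langle1\rangle,\\
2d\,a&=\Big\langle\int_W|w-u|^2dw-|u|^2-|u-v|^2\Big\rangle,\\
d\,b&=\Big\langle u\cdot(u-v)+(2u-v)\cdot(M-Vu)+\tfrac12|M-Vu|^2\Big\rangle.
\end{aligned}\tag{1}$$
Call $x$ *regular* if $\rho$ is positive and $C^2$ in a neighbourhood of $x$.

**Theorem 1.** *At every regular point, as $\psi\to\infty$,*
$$(\psi+1)f_\psi(x)=\alpha+\psi^{-2/d}G(x)+o(\psi^{-2/d}),$$
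*where*
$$G=\rho^{-2/d}\Big(-a\frac{\Delta\rho}{\rho}+b\frac{|\nabla\rho|^2}{\rho^2}\Big).$$

Appendix A contains the proof. With $\ell=\log\rho$,
$$G=\rho^{-2/d}\big(-a\Delta\ell+(b-a)|\nabla\ell|^2\big).\tag{2}$$

For $d\ge2$, let $\mathrm{Scal}$ be the scalar curvature of $\rho^{2/d}|dx|^2$, the conformal metric in which the data are uniform. The usual formula for a conformal change of metric turns (2) into
$$G=\frac{ad}{2(d-1)}\,\mathrm{Scal}+\Big(b-\frac{d+2}{2d}a\Big)\rho^{-2/d}|\nabla\ell|^2.$$
Thus $G$ is a curvature plus a gradient term. This interpretation is not needed in the proofs.

### B. The coefficients

Put $\gamma=b/a$.

**Theorem 2.** *For $\mathtt{IKDE}_V$, $a>0$ and $\gamma>2/d$ in every dimension. Moreover, $\gamma<(d+2)/(2d)$ for $d\ge3$, and $d\gamma\to2$ as $d\to\infty$.*

**Theorem 3.** *For $\mathtt{IKDE}_S$, $a>0$ in every dimension. Moreover, $\gamma>0$ for $d=1$, and $\gamma<0$ for every $d\ge2$.*

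The proofs are in Appendices B–D. Theorem 2 comes from exact identities obtained by integration by parts. Theorem 3 comes from confining the centroid of $W$ to a triangle. Neither uses numerical integration.

## V. Using IKDE for Anomaly Detection

**Definition 2.** *A point $x$ outranks $x'$ if $f_\psi(x)>f_\psi(x')$ for all sufficiently large $\psi$. The ranking is correct on a set if, for every pair in the set with $\rho(x)>\rho(x')$, $x$ outranks $x'$. It is reversed if $x'$ outranks $x$ for every such pair.*

By Theorem 1, $x$ outranks $x'$ whenever both are regular and $G(x)>G(x')$.

### A. Gaussian data

**Theorem 4.** *Let $\mathcal P=N(0,I_d)$.*

*(a) For $d\le2$, the ranking of $\mathtt{IKDE}_V$ is reversed on $\mathbb R^d$.*

*(b) For $d\ge3$, it is reversed on $\{|x|\le r_d\}$ and correct on $\{|x|\ge r_d\}$, where $r_d>\sqrt2$ and $r_d\to\sqrt2$.*

*(c) The ranking of $\mathtt{IKDE}_S$ is correct on $\mathbb R^d$ if and only if $d\ge2$.*

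*For a nondegenerate Gaussian whose covariance is not a multiple of the identity, neither ranking is correct on $\mathbb R^d$.*

*Proof.* For $N(0,A^{-1})$, Eq. (2) gives
$$G(x)=a\,\rho(x)^{-2/d}\big(\operatorname{tr}A-(1-\gamma)|Ax|^2\big).$$
Let $A=I_d$ and $s=|x|^2/d$. Then $G$ is a positive multiple of $e^s(1-(1-\gamma)s)$, whose derivative is
$$e^s\big(\gamma-(1-\gamma)s\big).$$
So $G$ increases strictly with $|x|$ if $\gamma\ge1$, and decreases strictly if $\gamma<0$. If $0<\gamma<1$, it increases up to $|x|^2=d\gamma/(1-\gamma)$ and then decreases. Theorems 2 and 3 now give (a)–(c).

If $A$ is not scalar, then $d\ge2$, and so $\gamma\ne1$ for both implementations. Hence $G$ takes two different values on a level ellipsoid of $\rho$. Moving the point with the larger value slightly outwards gives a wrongly ranked pair. □

In the plane, therefore, the two implementations order every pair of points of unequal standard Gaussian density in opposite ways.

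### B. Arbitrary densities

Let $\mathcal F_d$ be the class of positive $C^2$ densities on $\mathbb R^d$ that tend to zero at infinity.

**Theorem 5.** *$\mathtt{IKDE}_V$ ranks some member of $\mathcal F_d$ correctly on $\mathbb R^d$ if and only if $d\ge3$. When $d\le2$, for every $\rho\in\mathcal F_d$ and every compact set, there are points of arbitrarily low density that outrank each point of the set.*

*Proof.* Let $d\le2$. Since $G$ is continuous and $\rho$ vanishes at infinity, it suffices to show that $\sup G=\infty$. Suppose that $G\le C$ for some $C>0$.

For $d=1$, Eq. (2) reads
$$G=a\rho^{-1}(1/\rho)''+(b-2a)\rho^{-2}(\ell')^2.$$
Theorem 2 gives $b>2a$, so $(1/\rho)''\le C\rho/a$. Thus $(1/\rho)'$ is bounded above on $[0,\infty)$, and $\rho(x)\ge c/(1+x)$ there for some $c>0$. This contradicts integrability.

For $d=2$, we have $b>a$ and
$$-a\Delta\ell+(b-a)|\nabla\ell|^2\le C\rho.$$
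Let $\chi(x)=\chi_0(x/r)$, where $0\le\chi_0\le1$ is smooth, compactly supported and equal to 1 on the unit ball. Multiply by $\chi^2$ and integrate by parts:
$$(b-a)\|\chi\nabla\ell\|_2^2\le C+2a\|\chi\nabla\ell\|_2\|\nabla\chi\|_2.$$
In the plane, $\|\nabla\chi\|_2$ does not depend on $r$. Letting $r\to\infty$ gives $\nabla\ell\in L^2$.

Let $\bar\ell(r)$ be the mean of $\ell$ on the circle of radius $r$. By Cauchy–Schwarz, $|\bar\ell(r)-\bar\ell(1)|\le\|\nabla\ell\|_2\sqrt{\log r}$ for $r\ge1$. Jensen's inequality gives the contradiction
$$\int\rho\ge2\pi\int_1^\infty re^{\bar\ell(r)}dr=\infty.$$

For $d\ge3$, take the Student density $\rho\propto(1+|x|^2)^{-d}$. By (2), $G$ is a positive multiple of $d-(d+2-2d\gamma)|x|^2$. By Theorem 2, this decreases strictly with $|x|$. □

## VI. Ensemble and Sample Sizes

The population rankings carry over to the algorithm once the ensemble is large enough.

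**Theorem 6.** *For either implementation, a regular point $x$, and $4\le\psi<n$,*
$$(\psi+1)^2\,\mathbb E\big(\hat f_\psi(x)-f_\psi(x)\big)^2\le C\Big(\frac1t+\frac\psi n\Big),\tag{3}$$
*where $C$ depends only on $\rho$ and $x$. Let $x,x'$ be regular with $G(x)>G(x')$, and let $\psi\to\infty$.*

*(a) If $t/\psi^{4/d}\to\infty$ and $n/\psi^{1+4/d}\to\infty$, then $\Pr[\hat f_\psi(x)>\hat f_\psi(x')]\to1$.*

*(b) If $t\to\infty$, $t/\psi^{4/d}\to0$ and $n/(t\psi)^2\to\infty$, then this probability tends to $1/2$.*

Appendix E contains the proof.

As an example, take standard Gaussian data in the plane. Label an independent test point anomalous when it lies outside a fixed disc centred at the origin. Under the conditions of (a), Theorem 4 and dominated convergence show that **the area under the ROC curve tends to 1 for $\mathtt{IKDE}_S$ and to 0 for $\mathtt{IKDE}_V$.**

## VII. Discussion

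Isolation mechanisms are usually required only to make large partitions in sparse regions and small ones in dense regions [1], [2]. Both mechanisms studied here do so, yet they can give opposite rankings. This requirement therefore does not determine whether the score rises or falls with the density.

Our results are consistent with the advantage of $\mathtt{IKDE}_S$ reported in [1], but they do not establish its cause. They concern fixed points of positive density as $\psi\to\infty$, and the required $\psi$ depends on the points. They do not cover small $\psi$, points outside the support, or points that move into the tail as $\psi$ grows. The experiments in [1] tune $\psi$ and fix $t=100$. We report no new experiments.

Theorem 1 also bears on the non-adaptive estimator. For uniform nuclei on $\mathcal X_U$, the integral of the Voronoi kernel at an interior point is asymptotic to $\alpha|\mathcal X_U|/\psi$. The normalization in Eq. (5) of [1] omits the factor $\alpha$, which equals $3/2$ for $d=1$. This factor is the known size bias of the cell containing a given point [5]. It does not affect rankings.

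## VIII. Conclusions

For large $\psi$, adaptive IKDE ranks points by the curvature expression $G$. Whether this agrees with the density depends on the isolation mechanism and the dimension. The Voronoi version reverses the Gaussian ranking near the mode in every dimension, and cannot rank any density in $\mathcal F_1$ or $\mathcal F_2$ correctly. Truncating its cells by hyperspheres changes the sign of one coefficient when $d\ge2$, which makes the ranking of isotropic Gaussians correct.

## Appendix

### A. Proof of Theorem 1

Both $f_\psi$ and $G$ are unchanged when the data and the query are translated or dilated together. We may therefore take $x=0$ and $\rho(0)=1$.

Put $r=\max(|u|,|v|)$. Then $\omega_dr^d\le V\le3\omega_dr^d$ and $W-u\subset B(0,3r)$. Choose $\delta>0$ with $12\omega_d\delta^d\le1$ such that $\rho$ is $C^2$ and $1/2\le\rho\le2$ on $\bar B(0,3\delta)$.

Suppose $r>\delta$. Then $W-u$ contains a ball of radius $\delta/2$ inside $B(0,3\delta)$. Its centre can be taken as $0$ if $|u|\ge\delta/2$, and as $-u+\delta v/(2|v|)$ otherwise. So the region $r>\delta$ contributes an exponentially small amount to Lemma 1.

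Rescale $u,v$ by $\epsilon=\psi^{-1/d}$. Up to an exponentially small error,
$$(\psi+1)f_\psi(0)=\Big(1+\frac1\psi\Big)\iint_{r\le\delta/\epsilon}\Psi(\epsilon)\,du\,dv,$$
where
$$\Psi(s)=\rho(-su)\,\rho(s(v-u))\Big(1-\frac{I(s)}\psi\Big)^{\psi-1},\qquad I(s)=\int_W\rho(s(w-u))\,dw.$$
We treat in turn the three terms of
$$\Psi(\epsilon)=\Psi(0)+\epsilon\Psi'(0)+\epsilon^2\int_0^1(1-\tau)\Psi''(\tau\epsilon)\,d\tau.$$

*Order zero.* By homogeneity, $\{(u,v):V\le y\}$ has measure $\alpha y^2/2$. The domain of integration contains $\{V\le\omega_d\delta^d\psi\}$ and lies in $\{V\le\psi\}$. Up to an exponentially small error, the contribution is therefore
$$\Big(1+\frac1\psi\Big)\int_0^\psi\alpha y\Big(1-\frac y\psi\Big)^{\psi-1}dy=\alpha.$$

*Order one.* The function $\Psi'(0)$ is odd under $(u,v)\mapsto(-u,-v)$, so it integrates to zero.

*Order two.* For $0\le s\le\epsilon$,
$$V/2\le I\le\psi/2,\qquad |I'|\le Cr^{d+1},\qquad |I''|\le Cr^{d+2}.$$
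Hence $|\Psi''|\le C(1+r)^{2d+2}e^{-V/4}$ for $\psi\ge6$, and dominated convergence applies.

Let $g=\nabla\rho(0)$ and $H[w]=w^\top\nabla^2\rho(0)w$. The pointwise limit of $\frac12\Psi''(\tau\epsilon)$ is $e^{-V}$ times
$$\begin{aligned}&\tfrac12\Big(H[u]+H[u-v]-\int_WH[w-u]\,dw\Big)+(g\cdot u)\big(g\cdot(u-v)\big)\\&\quad+\big(g\cdot(2u-v)\big)\big(g\cdot(M-Vu)\big)+\tfrac12\big(g\cdot(M-Vu)\big)^2.\end{aligned}$$
Averaging over simultaneous rotations of $u,v$ replaces $H[w]$ by $|w|^2\Delta\rho(0)/d$, and $(g\cdot w)(g\cdot w')$ by $|g|^2\,w\cdot w'/d$. By (1), the integral is $-a\Delta\rho(0)+b|g|^2$. □

### B. Two Lemmas on Unions of Balls

We ignore the null set of degenerate pairs $(u,v)$. Put
$$k=2+\frac2d,\qquad R=\langle|u|^2\rangle,\qquad T=\langle u\cdot v\rangle,\qquad Q=\int_W|w|^2dw.$$

**Lemma 2.** *Let $h$ be locally bounded and homogeneous of degree $j\ge0$. Then $\langle Vh\rangle=(2+j/d)\langle h\rangle$. If $j=2$ and $h$ is symmetric in $u,v$ and rotation invariant, then for any fixed unit vector $u$,*
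$$\langle h\rangle=2\omega_d\Gamma(k)\int_{|v|\le1}h\,V^{-k}\,dv.\tag{4}$$

*Proof.* Scaling gives $\iint he^{-\tau V}=\tau^{-2-j/d}\langle h\rangle$. Differentiate at $\tau=1$ for the first claim. For (4), restrict to $|v|\le|u|$, rescale $v$ by $r=|u|$, and use $\int_0^\infty r^{2d+1}e^{-r^dV}dr=\Gamma(k)V^{-k}/d$. □

Expanding (1) with Lemma 2 and the symmetry in $u,v$ gives
$$\begin{aligned}2d\,a&=\langle Q\rangle-2\langle u\cdot M\rangle+(k-3)R+2T,\\ d\,b&=\tfrac12(k-1)(k-2)R+(k-1)T-k\langle u\cdot M\rangle+\tfrac12\langle|M|^2\rangle.\end{aligned}\tag{5}$$

The next lemma uses the power decomposition, a standard tool for unions of balls (see [13]). Let $W=\bigcup_iB(c_i,r_i)$, with distinct centres. Put $\varphi_i=|w-c_i|^2-r_i^2$ and $\varphi=\min(0,\min_i\varphi_i)$. Let $W_i$ be the convex part of $W$ on which $\varphi=\varphi_i$, and let $V_i$ be its volume. Let $F_{ij}$ be the common face of $W_i$ and $W_j$.

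**Lemma 3.** *We have $M=\sum_iV_ic_i$ and*
$$J:=\sum_i\int_{W_i}c_i\cdot(w-c_i)\,dw=\frac12\sum_{i<j}|c_i-c_j|\int_{F_{ij}}|\varphi|\ \ge0.$$
*For every point $y$,*
$$\int_W|w-y|^2dw=\sum_iV_i\Big(\frac{d}{d+2}r_i^2+|c_i-y|^2\Big)+\frac{2(d+1)}{d+2}J.\tag{6}$$

*Proof.* The function $\varphi$ is Lipschitz and compactly supported, with gradient $2(w-c_i)$ on $W_i$. The formula for $M$ follows from $\int\nabla\varphi=0$.

For $J$, apply the divergence theorem on each $W_i$. The function $\varphi$ vanishes on the spherical boundary, and the outer normal on $F_{ij}$ is $(c_j-c_i)/|c_j-c_i|$.

Finally, let $I=\sum_i\int_{W_i}|w-c_i|^2dw$. The identity $\int\operatorname{div}(\varphi w)=0$ reads $(d+2)I=d\sum_iV_ir_i^2-2J$. By the formula for $M$, the left side of (6) equals $I+2J+\sum_iV_i|c_i-y|^2$. Substituting for $I$ gives (6). □

### C. Proof of Theorem 2

*Step 1: exact identities.* In a unit direction $\xi$, the set $W$ extends from the origin to distance $2\max(0,u\cdot\xi,v\cdot\xi)$. Its part $W_u$ consists of the directions with $u\cdot\xi\ge v\cdot\xi$. Let $M_u=\int_{W_u}w\,dw$. Differentiating in polar coordinates gives
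$$(u\cdot\nabla_u)V=d\,V_u,\qquad(u\cdot\nabla_u)M=(d+1)M_u.$$
Let $h$ be homogeneous and locally Lipschitz. Integrating $\operatorname{div}_u(u\,h\,e^{-V})$ gives
$$\langle V_uh\rangle=\langle h\rangle+\tfrac1d\langle u\cdot\nabla_uh\rangle.\tag{7}$$
In particular, $\langle V_u|u|^2\rangle=(k-1)R$ and $\langle V_u\,u\cdot v\rangle=kT/2$.

Put $L=\frac{d(d+1)}{2(d+2)}\langle J\rangle\ge0$. Lemma 3 gives $M=V_uu+V_vv$. This and (6) at $y=0$ yield
$$\langle u\cdot M\rangle=(k-1)R+\frac k2T,\qquad\langle Q\rangle=2kR+\frac{4L}d.$$
The definition of $J$ and symmetry give $\langle u\cdot M_u\rangle=(k-1)R+\langle J\rangle/2$. Applying (7) to $h=u\cdot M$ gives
$$\tfrac12\langle|M|^2\rangle=\langle V_u\,u\cdot M\rangle=\frac k2\big(\langle u\cdot M\rangle+\langle u\cdot M_u\rangle\big).$$
Substitution in (5) now yields
$$\begin{aligned}2d^2a&=(d+2)R-2T+4L,\\ d^3b&=(d+2)R-T+(d+2)L.\end{aligned}\tag{8}$$

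*Step 2: the lower bound.* Since $T\le R$, we have $a>0$.

The volume of a union of two balls of fixed radii increases strictly with the distance between their centres, as long as their boundaries meet. Hence $V(u,v)<V(u,-v)$ when $u\cdot v>0$. Pairing $v$ with $-v$ gives $T>0$.

For $d=1$, the two intervals are nested or disjoint, so $L=0$. In every dimension, therefore,
$$d^3b-2d^2a=T+(d-2)L>0.$$
This is the inequality $\gamma>2/d$.

*Step 3: the upper bound.* By (8),
$$2d^2\big((d+2)a-2db\big)=(d^2-4)R-2dT.$$
For $d\ge4$, this is positive because $T\le R$.

For $d=3$, we need $T<5R/6$. Use (4) with $|u|=1$, $|v|=s$ and $u\cdot v=sy$. The relevant integrand satisfies
$$\tfrac56\cdot\tfrac{1+s^2}2-sy\ge s\big(\tfrac56-y\big).$$
For fixed $s$, the cosine $y$ is uniform on $[-1,1]$, and the weight $V^{-k}$ varies by a factor at most $2^k<8$. The positive and negative parts of $5/6-y$ have means $121/144$ and $1/144$. So the weighted integral is positive.

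*Step 4: large $d$.* Let $|u|=1\ge|v|$. The face $F_{uv}$ is a $(d-1)$-ball whose radius $h$ is the distance from the origin to the line through $u$ and $v$. On this face $|\varphi|\le h^2$. Hence
$$J\le\omega_{d-1}h^{d+1},\qquad h^2\le|u+v|^2/4\le(1+u\cdot v)/2.$$
The cap $\{u\cdot v>1/2\}$ lies in a ball of radius $\sqrt3/2$. So the mean of $h^{d+1}$ over $|v|\le1$ is at most $2(3/4)^{d/2}$.

The weight in (4) varies by a factor at most 16, and $\omega_{d-1}\le d\,\omega_d$. It follows that $L/R=O(d^2(3/4)^{d/2})$. Together with $0<T\le R$, Eq. (8) gives $d\gamma\to2$. □

### D. Proof of Theorem 3

Put
$$m=\frac{u+v}2,\qquad e=\frac{u-v}2,\qquad q=|m|^2+|e|^2,\qquad c=\frac MV.$$
In view of (4), we work with $|u|=1$ and $s=|v|\le1$. Then $q=(1+s^2)/2$ and $m\cdot e\ge0$.

*Step 1: the three parts of $W$.* Let $p_0,p_u,p_v$ be the fractions of $V$ in the parts of Lemma 3. Let $N$ be half the volume of $B(0,1)\cup B(u,1)$. The hyperplane $2u\cdot w=1$ bisects this union and separates $W_0$ from $W_u$. Hence $V_0,V_u\le N$ and $V\ge2N$.

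Up to its boundary,
$$W_v=\{w:\ 2v\cdot w\ge\max(|w|^2,\,1,\,2u\cdot w)\},$$
and likewise for $W_u$. Let $\nu=(v-u)/|v-u|$, and reflect $w\in W_v$ to $w'=w-2(w\cdot\nu)\nu$. Then $|w'|=|w|$, $w'\cdot\nu\le0$, and
$$u\cdot w'-v\cdot w=(w\cdot\nu)\frac{1-s^2}{|v-u|}\ge0.$$
Thus $w'\in W_u$. We conclude that
$$p_0\le\tfrac12,\qquad p_v\le p_u\le\tfrac12.\tag{9}$$

*Step 2: $a>0$.* Symmetrizing (1) and using Lemma 2 gives $2d\,a=\langle\zeta\rangle$, where
$$\zeta=\frac kV\int_W|w-m|^2dw-(4-k)|e|^2-q.$$
Since $p_v\le1/2$, we have $\sum_ip_ir_i^2\ge q$. By (6),
$$\zeta\ge\frac d{d+2}q+k\big((1-p_0)|e|^2+p_0|m|^2\big)-(4-k)|e|^2.$$
The right side is affine in $p_0$. It is positive at $p_0=0$ because $k>2$. At $p_0=1/2$, it is at least $\big(\frac3d-\frac2{d+2}\big)q>0$, because $|e|^2\le q$ and $k\le4$. So $\zeta>0$ by (9).

*Step 3: the integrand for $b$.* By (5) and Lemma 2, $d\,b=\langle\beta\rangle$, where
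$$\beta=\frac{k(k-1)}2|m|^2-\frac{(k-1)(4-k)}2|e|^2-k^2\,m\cdot c+\frac{k(k+1)}2|c|^2.$$

For $d=1$, take $u=1$. If $v\ge-1/2$, then $W=(-1,2)$ and $\beta=\frac32v^2-v$. The weight in (4) is constant on this range, and $\int_{-1/2}^1\beta\,dv=3/16$. If $v<-1/2$, then $W=(2v,2)$ and $\beta=\frac72(1+v)^2\ge0$. Hence $b>0$.

From now on $d\ge2$, so $2<k\le3$. Lemma 3 gives $c=\lambda m+\eta e$, with $\lambda=p_u+p_v$ and $\eta=p_u-p_v$. By (9), the pair $(\lambda,\eta)$ lies in the triangle with vertices
$$(\tfrac12,0),\qquad(1,0),\qquad(\tfrac12,\tfrac12).$$
For fixed $u,v$, regard $\beta$ as a function on this triangle. It is convex. With $\eta_0=\sqrt{(k-1)(4-k)/(k(k+1))}$, it equals
$$\begin{aligned}\beta={}&-\frac k2(1-\lambda)\big((k+1)\lambda-k+1\big)|m|^2\\&-k\eta\big(k-(k+1)\lambda\big)\,m\cdot e-\frac{k(k+1)}2(\eta_0^2-\eta^2)|e|^2.\end{aligned}\tag{10}$$
The first term is nonpositive throughout the triangle, so $\beta\le0$ at the two vertices with $\eta=0$. At the third vertex, $c=u/2$ and the value is
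$$\beta^*=-\frac{(k-1)(4-k)}8+\frac{(k-1)(k-2)}4s^2-\frac{(k-2)^2}4\,u\cdot v.$$
By convexity,
$$\beta\le\max(0,\beta^*).\tag{11}$$
If $s\le1/2$, then $B(v,s)\subset B(0,1)$, and so $V=2N$ and $\beta=\beta^*$.

*Step 4: $d\ge4$.* Here $2<k\le5/2$. Using $s\le1$ and $u\cdot v\ge-1$, we get $\beta^*\le(5k^2-19k+16)/8<0$. Thus $\beta\le0$, with strict inequality for $s\le1/2$. Hence $b<0$.

*Step 5: for $d\in\{2,3\}$ and $s\ge3/4$, we have $\beta\le0$.* The constants are:

| $d$ | $\beta^*$ | $\eta_0^2$ | $N$ |
|---|---|---|---|
| 2 | $(2s^2-1-u\cdot v)/4$ | $1/6$ | $2\pi/3+\sqrt3/4<2.6$ |
| 3 | $(5s^2-5-2u\cdot v)/18$ | $5/22$ | $9\pi/8$ |

If $u\cdot v\ge s^2$, then $\beta^*\le0$ and (11) applies. Assume instead that $(v-u)\cdot v>0$.

The cap $K=B(v,s)\cap\{2v\cdot w>1\}$ is symmetric under reflection in the line $\mathbb Rv$. A point of $K$ and its reflection sum to a positive multiple of $v$. At least one of them therefore satisfies $(v-u)\cdot w>0$, and so lies in $W_v$. This gives $V_v\ge|K|/2$ and
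$$\eta\le\frac{N-V_v}{2N}\le\frac12-\frac{|K|}{4N}.$$
The cap grows with $s$. At $s=3/4$, it contains a half-ball of radius $3/4$ and a disjoint cylinder of height $1/12$ and radius $\sqrt5/3$. Consequently:

- For $d=2$, $|K|\ge9\pi/32+\sqrt5/18>1$, so $\eta<21/52<\eta_0$.
- For $d=3$, $|K|\ge9\pi/32=N/4$, so $\eta\le7/16<\eta_0$.

Thus $(\lambda,\eta)$ lies in the trapezoid with vertices $(\frac12,0)$, $(1,0)$, $(\frac12,\eta_0)$ and $(1-\eta_0,\eta_0)$. At the last two, $\lambda<2/3<k/(k+1)$. Every term of (10) is therefore nonpositive at all four vertices, and convexity gives $\beta\le0$.

*Step 6: $d\in\{2,3\}$ and $s\le3/4$.* For $d=3$, we have $18\beta^*\le5s^2+2s-5<0$. With (11) and Step 5, this gives $b<0$ as in Step 4.

For $d=2$,
$$\beta^*=\tfrac12\big(|v-u/4|^2-\tfrac9{16}\big).$$
So $\beta$ can be positive only on the crescent $B(0,\frac34)\setminus B(\frac u4,\frac34)$. This crescent has area at most $\frac32\cdot\frac14=\frac38$, and $\beta\le\frac7{32}$ on it.

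On $|v|\le1/2$, the weight $V^{-3}$ takes its maximum value $(2N)^{-3}$, and $\beta=\beta^*$ integrates to $-3\pi/64$. Therefore
$$\int_{|v|\le1}\beta\,V^{-3}dv\le(2N)^{-3}\Big(\frac{21}{256}-\frac{3\pi}{64}\Big)<0.$$
By (4), $b<0$. □

### E. Proof of Theorem 6

*Step 1: localization.* Choose $r_0$ so that $\rho$ lies between positive constants on $B(x,2r_0)$. For a finite set $Z$, call $r\in(0,r_0]$ *good* if every point of $\bar B(x,r)$ is at distance less than $r/2$ from $Z$. Let $r_Z$ be the infimum of the good radii, and let $B_Z=\bar B(x,r_Z)$. If no radius is good, let $r_Z=\infty$ and $B_Z=\mathbb R^d$.

For any set of nuclei containing $Z$, we have $\theta_x\subset B_Z$. Indeed, if $r$ is good, the nucleus nearest to $x$ is within $r/2$ of $x$. It is then farther than $r/2$ from every point of $\partial B(x,r)$. Its Voronoi cell is convex, contains $x$ and misses this sphere.

Let $Z$ consist of $m$ independent points from $\mathcal P$. Cover $\bar B(x,r)$ by a bounded number of balls of radius $r/4$ centred in it. If each contains a point of $Z$, then $r$ is good. Hence $\Pr[r_Z>r]\le Ce^{-cmr^d}$ for $r\le r_0$, and
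$$\mathbb E\,\mathcal P(B_Z)^j\le C_jm^{-j}\qquad(j\ge1).\tag{12}$$

*Step 2: proof of (3) and (a).* Given the nuclei of one partitioning, $|D\cap\theta_x|$ is $\mathbb 1(\theta_x\ne\emptyset)$ plus a binomial variable with parameters $n-\psi$ and $\mathcal P(\theta_x)$. By (12),
$$\mathbb E\Big(\frac{|D\cap\theta_x|}n-\mathcal P(\theta_x)\Big)^2\le\frac C{n\psi},\qquad|\mathbb E\hat f_\psi(x)-f_\psi(x)|\le\frac Cn.\tag{13}$$
The partitionings are independent given $D$. So (12) and (13) give $\mathbb E\operatorname{Var}(\hat f_\psi(x)\mid D)\le C/(t\psi^2)$.

Next, $\mathbb E[\hat f_\psi(x)\mid D]$ differs by at most $1/n$ from $(1-\psi/n)U$, where $U$ is the U-statistic of order $\psi+1$ with kernel $S/(\psi+1)$. Here $S(X_0,\dots,X_\psi)$ counts the indices $j$ for which $X_j\in\theta_x$ when the other $\psi$ points are the nuclei.

If indices 0 and 1 are both counted, then $X_0,X_1\in B_Z$ for $Z=\{X_2,\dots,X_\psi\}$. By (12), this has probability $O(\psi^{-2})$. A single index is counted with probability $O(1/\psi)$. Thus $\mathbb ES^2\le C$.

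Hoeffding [14] showed that a U-statistic of order $m$ in $n$ independent, identically distributed observations has variance at most $m/n$ times that of its symmetric kernel. This gives $\operatorname{Var}U\le C/(n\psi)$. Combining the bias and the two variance bounds proves (3).

Part (a) follows from (3), Theorem 1 and Chebyshev's inequality.

*Step 3: proof of (b).* Put $\xi_i=(\psi+1)\big(\mathcal P(\theta^i_x)-\mathcal P(\theta^i_{x'})\big)$. By (13) and Minkowski's inequality,
$$\Big\|(\psi+1)\big(\hat f_\psi(x)-\hat f_\psi(x')\big)-\frac1t\sum_i\xi_i\Big\|_{L^2}=O\big(\sqrt{\psi/n}\big)=o(t^{-1/2}).$$
The index sets of the subsamples are disjoint with probability at least $1-t^2\psi^2/n$, which tends to 1. Conditionally on this event, the $\xi_i$ are independent and keep their common law. Their third absolute moments are bounded, by (12). Their mean is $O(\psi^{-2/d})=o(t^{-1/2})$, by Theorem 1. Part (b) thus follows from Lyapunov's central limit theorem, provided that $\mathbb E\xi_1^2$ stays away from zero.

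To check this, fix $A>0$ and put $\delta=(A/\psi)^{1/d}$. Let $E$ be the event that $B(x,5\delta)$ contains exactly one nucleus and that this nucleus lies in $B(x,\delta)$. Its probability has a positive limit. On $E$, both implementations have $\theta_x\supset B(x,\delta)$, so $\mathcal P(\theta_x)\ge cA/\psi$.

Given $E$, the other $\psi-1$ nuclei are independent. For large $\psi$, their density is at least $\rho$ on a fixed neighbourhood of $x'$. Step 1 at $x'$ then gives $\mathbb E[\mathcal P(\theta_{x'})\mid E]\le C/\psi$.

Neither $c$ nor $C$ depends on $A$. Taking $A$ large gives $\mathbb E[\xi_1\mid E]\ge1$ for all large $\psi$, and hence $\mathbb E\xi_1^2\ge\Pr[E]$. □
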